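\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,times}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\UU}{\mathsf{U}}
\newcommand{\DD}{\mathsf{D}}
\DeclareMathOperator{\sgn}{sgn}

\title{Conditions for Threshold Strategies in Optimal Switching\\ among Ordered One-Dimensional Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
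We study discounted optimal switching among $m+1$ linearly ordered regimes, each with its own drift, volatility and reward. The cost of a move is the sum of the costs of its steps, and the boundaries are inaccessible. For two regimes, Egami described each value function by one linear majorant, assuming that the continuation regions are connected. We prove connectedness for every $m$, from a growth condition and three conditions on the data that compare only neighboring regimes. The solution then consists of at most $m+1$ lines and $2m$ thresholds. When the thresholds are interior, smooth fit and finitely many sign checks replace the verification of the variational inequalities. One of the conditions appears only with three or more regimes, and it is sharp. For Brownian motion with controlled drift and constant costs, threshold strategies are optimal for all base drifts, volatilities and concave Lipschitz rewards if and only if two explicit sequences of marginal costs are nondecreasing.
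\end{abstract}

\section{Introduction}
In an \emph{optimal switching} problem a controller chooses among a few modes of operation and pays for every change. Think of a mine that can be worked at several rates. A higher rate brings more revenue and also depletes the field faster, so the mode affects the dynamics of the state as well as the reward. One expects the manager to step up when the state rises to one threshold and to step down when it falls to another. This paper asks when such a rule is optimal.

For two modes the question goes back to Dixit (1989) and Brekke and {\O}ksendal (1994). Egami (2007, Propositions 2.2 and 2.3) used the transformation of Dayanik and Karatzas (2003) to describe the two value functions as smallest linear majorants. His representation assumes that the continuation regions are connected and that two boundary limits $l_c,l_d$ vanish. Both assumptions concern the unknown solution. For more regimes he suggested a search over switching schemes.

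Conditions on the data have since been found in several settings. When the dynamics do not depend on the regime, Bayraktar and Egami (2010) and Johnson and Zervos (2010) treat two regimes, and Guo and Tomecek (2008) and Pham, Ly Vath and Zhou (2009) treat more. With regime-dependent dynamics, Ly Vath and Pham (2007) solve a problem with two geometric Brownian motions, and Xia and Yao (2026) one with two Ornstein--Uhlenbeck processes. The closest result that we know for many regimes is that of Vande Vate (2021). For Brownian motion with long-run average cost and proportional changeover costs, he shows under assumptions on the costs that each drift rate is used on a single interval. Related results for $M/M/1$ queues are due to Lu and Serfozo (1984) and Kitaev and Serfozo (1999), and for a finite-horizon problem without switching costs to Miao (2026).

Our main result, Proposition \ref{prop:main}, gives the representation by linear majorants for any number of ordered regimes, with connectedness as a conclusion. Drifts, volatilities, rewards and costs may all depend on both the regime and the state. We require that costs add up along the ladder of regimes, a growth condition (G), and three conditions (R), (O), (S) on neighboring regimes. Condition (R) holds for all constant costs. Condition (S) can be checked in many models from the unimodality of explicit functions. Condition (O) is void for two regimes. It cannot be omitted for three, even in the model of Brekke and {\O}ksendal (Example \ref{ex:mine}), and for Brownian drift control it is necessary and sufficient in the sense of Proposition \ref{prop:iff}.

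The proof shows that the threshold form survives every step of the recursive stopping scheme of Egami (2007). Carrying a shape through value iteration is a familiar device in queueing control. The difficulty here is that the gain from a switch depends on the unknown slope of the value function, and that a middle regime faces two obstacles. We show that the neighbors of a regime fix the sign of this gain at both ends of its continuation interval, which leaves room for only one sign change. A barrier built for all lower regimes at once then rules out holes in the switching set.

Section \ref{sec:problem} sets up the problem and proves the characterization and the resulting direct method. Section \ref{sec:examples} gives explicit criteria and examples. Section \ref{sec:last} proves the necessity of the ordering condition and concludes. The facts on the transformation that we use are collected in the appendix.

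\section{Optimal Switching among Ordered Regimes}\label{sec:problem}
Let $W$ be a Brownian motion on a filtered probability space satisfying the usual conditions. The state space is $\I=(c,d)\subseteq\R$ and the regimes are $0,1,\dots,m$, with $m\ge1$. In regime $k$,
\[
dX_t=\mu_k(X_t)\,dt+\sigma_k(X_t)\,dW_t,
\]
where $\mu_k$ and $\sigma_k>0$ are locally Lipschitz, and reward accrues at a continuous rate $f_k(X_t)$. The step from $k-1$ up to $k$ costs $L_k(X_t)$, and the step from $k$ down to $k-1$ costs $C_k(X_t)$. These costs are nonnegative $C^2$ functions with $L_k+C_k>0$.

A strategy $w$ consists of stopping times $0=\theta_0\le\theta_1\le\cdots$, possibly infinite, with $\theta_j\to\infty$, and of $\mathcal F_{\theta_j}$-measurable regimes $\zeta_j$ with $|\zeta_j-\zeta_{j-1}|=1$. Several steps may be taken at the same time. Let $Z_t$ be the current regime and $H_j$ the cost of the $j$th step. For a discount rate $\alpha>0$, the value functions are
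\[
v_k(x)\triangleq\sup_w\E\Big[\int_0^\infty e^{-\alpha t}f_{Z_t}(X_t)\,dt-\sum_{j\ge1}e^{-\alpha\theta_j}H_j\Big],\qquad X_0=x,\quad \zeta_0=k .
\]
We write
\[
s_k\triangleq\tfrac12\sigma_k^2,\qquad \LL_ku\triangleq s_ku''+\mu_ku'-\alpha u,\qquad \N_ku\triangleq(\LL_ku+f_k)/s_k .
\]
The leading term of $\N_ku$ is $u''$, and for $u\in C^1$ we read $\N_ku$ as a distribution. The following growth condition is assumed throughout.
\begin{itemize}
\item[(G)] There are $\epsilon_0>0$ and a $C^2$ function $\Lambda\ge1$ with $\Lambda(c+)=\Lambda(d-)=\infty$ and $\LL_k\Lambda\le-\epsilon_0\Lambda$ for all $k$. All $f_k,L_k,C_k$ belong to the class $\OO$ of continuous functions that are $o(\Lambda)$ at both ends of $\I$.
\end{itemize}
Under any strategy, $e^{-(\alpha-\epsilon_0)t}\Lambda(X_t)$ is then a supermartingale. Hence $X$ stays in $\I$ and the reward is integrable. A continuous $u$ lies in $\OO$ if and only if for every $\eta>0$ there is $N_\eta$ with $|u|\le\eta\Lambda+N_\eta$. The payoff $g_k$ of staying in regime $k$ forever is therefore in $\OO$. It is a $C^2$ solution of $\N_kg_k=0$.

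Let $\psi_k$ and $\varphi_k$ be the increasing and decreasing positive solutions of $\LL_ku=0$, and put
\[
F_k\triangleq\frac{\psi_k}{\varphi_k},\qquad \T_ku\triangleq\frac{u-g_k}{\varphi_k}\circ F_k^{-1},\qquad
\HH_k\triangleq\{g_k+A\psi_k+B\varphi_k:\ A,B\ge0\}.
\]
The function $\T_ku$ lives on $(0,\infty)$ and is concave exactly where $\N_ku\le0$ (Proposition \ref{A1}). The elements of $\HH_k$ correspond to the nonnegative lines $Ay+B$.

For $a,b\in[c,d]$, the symbols $(c,a]$ and $[b,d)$ denote $\{x\in\I:x\le a\}$ and $\{x\in\I:x\ge b\}$. These sets may be empty or equal to $\I$. The substitution $x\mapsto-x$, $k\mapsto m-k$ exchanges upward and downward steps. Every statement below thus has a \emph{mirror image}, which we use without separate proof.

\subsection{The recursive scheme and the switching sets}
Put $v_k^0\triangleq g_k$. For $n\ge1$, let $\T_kv_k^n$ be the smallest nonnegative concave majorant of $\T_kO_k^{n-1}$, where
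\begin{equation}\label{eq:obstacle}
O_k^{n}\triangleq\max\{v_{k-1}^{n}-C_k,\ v_{k+1}^{n}-L_{k+1}\}
\end{equation}
and a term referring to a nonexistent regime is omitted. If $|f_k|\le\eta\Lambda+N_\eta$ for all $k$, then $\bar\Lambda=\eta\Lambda/\epsilon_0+N_\eta/\alpha$ satisfies $\N_k\bar\Lambda\le0$ and $\bar\Lambda\ge g_k$. By induction, $g_k\le v_k^n\le v_k^{n+1}\le\bar\Lambda$.

The limit $v_k^\infty$ has a concave transform, so it is continuous, and $v_k^n\in\OO$ for all $n\le\infty$. Moreover $\T_kv_k^\infty$ majorizes $\T_kO_k^\infty$, and any nonnegative concave majorant of $\T_kO_k^\infty$ lies above every $\T_kv_k^n$. Hence the defining relation also holds for $n=\infty$, with $\infty-1=\infty$.

For $1\le k\le m$ and $1\le n\le\infty$, define the closed sets
\[
\Gamma_k^{+,n}\triangleq\{v_{k-1}^n=v_k^{n-1}-L_k\},\qquad \Gamma_k^{-,n}\triangleq\{v_k^n=v_{k-1}^{n-1}-C_k\}.
\]
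For $n=0$, and for other values of $k$, these sets are empty. Off $\Gamma_k^{-,n}\cup\Gamma_{k+1}^{+,n}$ the transform $\T_kv_k^n$ is locally linear, since otherwise a short chord would give a smaller majorant. Its supporting lines are nonnegative. So on each component of the complement, $v_k^n$ agrees with an element of $\HH_k$.

The \emph{local gains} from a step up and a step down are
\[
\UU_k[u]\triangleq\N_ku-\N_{k-1}(u-L_k),\qquad \DD_k[u]\triangleq\N_{k-1}u-\N_k(u-C_k).
\]
Here $u$ stands for the value after the step. The terms in $u''$ cancel, so $\UU_k[u](x)$ and $\DD_k[u](x)$ depend only on $x$, $u(x)$ and $u'(x)$.

The next two statements are versions, under (G), of the smooth-fit property (Pham 2007) and of dynamic programming (Bayraktar and Egami 2010). We say that $P$ \emph{touches} $u$ at $x$ if $P\le u$ near $x$ and $P(x)=u(x)$.

\begin{lemma}\label{lem:chain}
Each $v_k^n$, $n\le\infty$, is of class $C^1$. Let $x\in\Gamma_k^{+,n}$ and put $n_i\triangleq n-1-(i-k)$. There are $j\ge k$ and $\phi\in\HH_j$ such that, for $k-1\le i\le j$, the function $P_i\triangleq\phi-\sum_{l=i+1}^jL_l$ touches $v_i^{n_i}$ at $x$, and
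\begin{equation}\label{eq:chain}
\sum_{l=i+1}^j\UU_l[P_l](x)=-\N_iP_i(x)\ge0 .
\end{equation}
\end{lemma}
\begin{proof}
Let $j\ge k$ be the first index with $x\notin\Gamma_{j+1}^{+,n_j}$. For $k\le i\le j$ we have $v_{i-1}^{n_{i-1}}\ge v_i^{n_i}-L_i$, with equality at $x$. If $x$ belonged to $\Gamma_j^{-,n_j}$, we would get
\[
v_{j-1}^{n_j+1}(x)=v_{j-1}^{n_j-1}(x)-C_j(x)-L_j(x),
\]
contrary to monotonicity in $n$. So $v_j^{n_j}$ agrees near $x$ with some $\phi\in\HH_j$, and $P_i$ touches $v_i^{n_i}$ at $x$. By Proposition \ref{A2}, $v_i^{n_i}$ is differentiable at $x$ and $\N_iP_i(x)\le0$. The sum in (\ref{eq:chain}) telescopes, and $\N_j\phi=0$.

Together with its mirror image, this shows that every $v_k^n$ is differentiable everywhere. A differentiable concave function is $C^1$, so $v_k^n\in C^1$.
\end{proof}

\begin{proposition}\label{prop:verify}
Let $u_0,\dots,u_m\in C^1\cap\OO$ satisfy $\N_ku_k\le0$ and $-C_k\le u_k-u_{k-1}\le L_k$. Let $E_k^+\subseteq\{u_k-u_{k-1}=L_k\}$ and $E_k^-\subseteq\{u_k-u_{k-1}=-C_k\}$ be closed in $\I$, with $E_0^-=E_{m+1}^+=\emptyset$. Suppose that $\N_ku_k=0$ off $E_k^-\cup E_{k+1}^+$. Then $u_k=v_k$. It is optimal to leave regime $k$ on entering $E_k^-\cup E_{k+1}^+$, upward if the state is in $E_{k+1}^+$ and downward otherwise. In particular, $v_k=v_k^\infty$.
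\end{proposition}
\begin{proof}
We first check that the rule is a strategy. Suppose that its switching times increase to a finite limit. By the supermartingale property $X$ stays in a compact subset of $\I$ until then, and hence converges. Some step is taken infinitely often in both directions, so the limit lies in $E_k^+\cap E_k^-$ for some $k$. This set is empty.

For an arbitrary strategy consider
\[
e^{-\alpha t}u_{Z_t}(X_t)+\int_0^te^{-\alpha r}f_{Z_r}(X_r)\,dr-\sum_{j\ge1:\,\theta_j\le t}e^{-\alpha\theta_j}H_j .
\]
It does not increase at a switch. While the regime is $k$, the It\^o--Tanaka formula expresses its increment as that of a local martingale plus $\frac12\int\N_ku_k(dy)\int e^{-\alpha r}d\ell_r^y\le0$, where $\ell^y$ is the local time of $X$. Under the stated rule, both this term and the jumps vanish.

Localize by bounded stopping times $\tau_N\uparrow\infty$. For every $\eta>0$,
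\[
\E\big[e^{-\alpha\tau_N}\max_k|u_k(X_{\tau_N})|\big]\le\eta\Lambda(x)+N_\eta\,\E e^{-\alpha\tau_N},
\]
so the left side tends to zero. We use dominated convergence for the reward and monotone convergence for the costs. It follows that every payoff is at most $u_k(x)$, with equality for the stated rule. The last assertion is the case $u_k=v_k^\infty$, $E_k^\pm=\Gamma_k^{\pm,\infty}$.
\end{proof}

From now on $\Gamma_k^\pm\triangleq\Gamma_k^{\pm,\infty}$. The \emph{continuation region} of regime $k$ is $\I\setminus(\Gamma_k^-\cup\Gamma_{k+1}^+)$.

\subsection{Connected continuation regions and linear majorants}
We use three conditions, on round trips, on the order of the regimes, and on signs. None involves the unknown value functions.
\begin{itemize}
\item[(R)] For $1\le k\le m$, $\LL_{k-1}(L_k+C_k)<0$ and $\LL_k(L_k+C_k)<0$.
\item[(O)] For $1\le k\le m-1$ and $u\in C^1$, at every point where $u\ge g_k$,
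\[
\UU_{k+1}[u+L_{k+1}]\ge0\ \Longrightarrow\ \UU_k[u]\ge0,\qquad
\DD_k[u+C_k]\ge0\ \Longrightarrow\ \DD_{k+1}[u]\ge0 .
\]
\item[(S)] Let $\phi=g_k+A\psi_k+B\varphi_k\in\HH_k$. There are no points $x_1<x_2<x_3<x_4$ at which $\UU_k[\phi]$ (if $k\ge1$) has the signs $(<0,\ \ge0,\ <0,\ \ge0)$, and none at which $\DD_{k+1}[\phi]$ (if $k<m$) has the signs $(\ge0,\ <0,\ \ge0,\ <0)$. Here $x_1=c$ is allowed if $B=0$, and $x_4=d$ is allowed if $A=0$. No sign is required at such an endpoint.
\end{itemize}

\begin{remark}
Condition (R) holds for constant costs. Condition (O) expresses diminishing returns: where it pays locally to take a second step, it also pays to take the first. Condition (S) allows up to three sign changes. If the dynamics do not depend on the regime, then $\UU_k$ and $\DD_k$ do not depend on $u$. In that case (S) is the usual single-crossing condition, that $\{\UU_k\ge0\}$ has the form $[b,d)$ and $\{\DD_k\ge0\}$ has the form $(c,a]$.
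\end{remark}

The two sums below equal $\LL_{k-1}(L_k+C_k)/s_{k-1}$ and $\LL_k(L_k+C_k)/s_k$, respectively. So (R) gives
\begin{equation}\label{eq:excl}
\UU_k[u]+\DD_k[u+C_k]<0,\qquad \UU_k[u+L_k]+\DD_k[u]<0 .
\end{equation}
In the four lemmas that follow we assume (R), (O) and (S), and $1\le k\le m$.

\begin{lemma}\label{lem:sign}
For $1\le n\le\infty$ we have $\UU_k[v_k^{n-1}]=\UU_k[v_{k-1}^n+L_k]\ge0$ on $\Gamma_k^{+,n}$.
\end{lemma}
\begin{proof}
In the notation of Lemma \ref{lem:chain}, both expressions equal $\UU_k[P_k](x)$. We have $P_l(x)\ge g_l(x)$ and $P_{l+1}=P_l+L_{l+1}$. If $\UU_k[P_k](x)<0$, then (O) gives $\UU_l[P_l](x)<0$ successively for $l=k+1,\dots,j$. This contradicts (\ref{eq:chain}) with $i=k-1$.
\end{proof}

\begin{lemma}\label{lem:cross}
Let $a,b\in[c,d]$, with $b=d$ if $k=m$. Let $u\in C^1\cap\OO$ satisfy $u\ge g_k$ and agree on $(a,b)$ with some $\phi\in\HH_k$. Suppose that
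\[
\DD_k[u+C_k]\ge0\ \text{ on }(c,a],\qquad \UU_{k+1}[u+L_{k+1}]\ge0\ \text{ on }[b,d).
\]
Then $(c,a]\cap[b,d)=\emptyset$, and $\{\UU_k[u]\ge0\}=[t,d)$ for some $t\in[c,d]$.
\end{lemma}
\begin{proof}
By (\ref{eq:excl}), $\UU_k[u]<0$ on $(c,a]$. By (O), $\UU_k[u]\ge0$ on $[b,d)$. This proves the first claim. Suppose that $\UU_k[u](x_2)\ge0>\UU_k[u](x_3)$ with $x_2<x_3$. Then $a<x_2<x_3<b$. Since $u\in\OO$, Proposition \ref{A1} shows that $\phi$ has $B=0$ if $a=c$, and $A=0$ if $b=d$. As $u\in C^1$, the points $a,x_2,x_3,b$ violate (S).
\end{proof}

The next lemma builds the barrier for the regimes below $k$.

\begin{lemma}\label{lem:barrier}
Let $p\in\I$ and $u\in C^1\cap\OO$, with $\N_ku\le0$ and $\UU_k[u]\ge0$ on $(p,d)$. Define
\[
\bar u_{k-1}\triangleq u-L_k,\qquad \bar u_{j-1}\triangleq\bar u_j+C_j\quad(1\le j\le k-1).
\]
If $\bar u_j(p)\ge g_j(p)$ for $j_0\le j\le k-1$, then $\N_j\bar u_j\le0$ and $\bar u_j\ge g_j$ on $(p,d)$ for these $j$.
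\end{lemma}
\begin{proof}
We show by downward induction that $\N_j\bar u_j\le0$ and $\DD_{j+1}[\bar u_j]<0$ on $(p,d)$. The first inequality implies $\bar u_j\ge g_j$ there, by Proposition \ref{A3}.

For $j=k-1$ we have $\N_{k-1}\bar u_{k-1}=\N_ku-\UU_k[u]\le0$, and $\DD_k[\bar u_{k-1}]<0$ by (\ref{eq:excl}). Suppose that the claim holds for some $j>j_0$. Since $\bar u_j\ge g_j$, the second implication in (O) gives $\DD_j[\bar u_{j-1}]<0$. Hence $\N_{j-1}\bar u_{j-1}=\N_j\bar u_j+\DD_j[\bar u_{j-1}]\le0$.
\end{proof}

\begin{lemma}\label{lem:noholes}
Let $1\le n\le\infty$. If $p\in\Gamma_k^{+,n}$ and $\UU_k[v_k^{n-1}]\ge0$ on $[p,d)$, then $[p,d)\subseteq\Gamma_k^{+,n}$.
\end{lemma}
\begin{proof}
Define $\bar u_j$ as in Lemma \ref{lem:barrier}, with $u=v_k^{n-1}$. Call a pair of integers $(j,i)$ \emph{relevant} if $0\le j\le k-1$, $i\ge0$ and $i+k-1-j\le n$. For such a pair, repeated use of $v_{l-1}^r\le v_l^{r+1}+C_l$ gives
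\begin{equation}\label{eq:atp}
v_j^i(p)\le v_{k-1}^n(p)+\sum_{l=j+1}^{k-1}C_l(p)=\bar u_j(p).
\end{equation}
Taking $i=0$, we see that Lemma \ref{lem:barrier} applies to every $j$ that occurs in a relevant pair.

We claim that $v_j^i\le\bar u_j$ on $[p,d)$ for all relevant pairs. For $i=0$ this is part of Lemma \ref{lem:barrier}. Let $i\ge1$ and assume the claim for $i-1$. On $[p,d)$ the obstacles satisfy
\begin{align*}
v_{j-1}^{i-1}-C_j&\le\bar u_{j-1}-C_j=\bar u_j &&\text{if }j\ge1,\\
v_{j+1}^{i-1}-L_{j+1}&\le\bar u_{j+1}-L_{j+1}<\bar u_j &&\text{if }j<k-1,\\
v_k^{i-1}-L_k&\le v_k^{n-1}-L_k=\bar u_j &&\text{if }j=k-1.
\end{align*}
So $\T_jv_j^i$ is locally linear wherever $v_j^i>\bar u_j$. The claim for $i$ follows from (\ref{eq:atp}) and Proposition \ref{A3}.

Take $j=k-1$ and $i=n$, or let $i\to\infty$ if $n=\infty$. We get $v_{k-1}^n\le v_k^{n-1}-L_k$ on $[p,d)$. The reverse inequality always holds.
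\end{proof}

Let $a_k,b_k\in[c,d]$ for $1\le k\le m$, and put $a_0=c$, $b_{m+1}=d$. We call these numbers \emph{thresholds} if $(c,a_k]$ meets neither $[b_k,d)$ nor $[b_{k+1},d)$ for $1\le k\le m$. For interior points this means $a_k<b_k$ and $a_k<b_{k+1}$. The corresponding \emph{threshold strategy} leaves regime $k$ downward when $X\le a_k$ and upward when $X\ge b_{k+1}$. It may pass through several regimes at once. We call it optimal if it is optimal from every initial state and regime.

\begin{proposition}[Main result]\label{prop:main}
Assume {\rm(G), (R), (O)} and {\rm(S)}. Then there are thresholds such that $\Gamma_k^-=(c,a_k]$ and $\Gamma_k^+=[b_k,d)$, and the threshold strategy is optimal. The continuation region of regime $k$ is the possibly empty interval $(a_k,b_{k+1})$, and
\begin{equation}\label{eq:form}
v_k(x)=\begin{cases}
v_{k-1}(x)-C_k(x),&x\le a_k,\\
g_k(x)+A_k\psi_k(x)+B_k\varphi_k(x),&a_k<x<b_{k+1},\\
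v_{k+1}(x)-L_{k+1}(x),&x\ge b_{k+1}.
\end{cases}
\end{equation}
Here $A_k,B_k\ge0$, with $B_k=0$ if $a_k=c$ and $A_k=0$ if $b_{k+1}=d$. At every point of $F_k((a_k,b_{k+1}))$, the line $A_ky+B_k$ is the smallest among the nonnegative linear majorants of $\T_kO_k^\infty$.
\end{proposition}
\begin{proof}
We first show by induction on $n<\infty$ that $\Gamma_k^{-,n}=(c,a_k^n]$ and $\Gamma_k^{+,n}=[b_k^n,d)$ for all $k$. For $n=0$ the sets are empty. Assume the claim for $n$. By Lemma \ref{lem:sign} and its mirror image, Lemma \ref{lem:cross} applies to $u=v_k^n$ with $a=a_k^n$ and $b=b_{k+1}^n$. So $\{\UU_k[v_k^n]\ge0\}$ has the form $[t,d)$, and it contains $\Gamma_k^{+,n+1}$ by Lemma \ref{lem:sign}. By Lemma \ref{lem:noholes}, the closed set $\Gamma_k^{+,n+1}$ contains $[p,d)$ whenever it contains $p$. It therefore has the required form. The mirror argument treats $\Gamma_k^{-,n+1}$.

Now take a subsequence along which $a_k^n\to\bar a_k$ and $b_k^n\to\bar b_k$ in $[c,d]$ for all $k$. Pointwise convergence of $v_k^n$ and continuity of $v_k$ give $(c,\bar a_k]\subseteq\Gamma_k^-$ and $[\bar b_k,d)\subseteq\Gamma_k^+$. They also show that $\T_kv_k$ is linear on $F_k((\bar a_k,\bar b_{k+1}))$. By Lemma \ref{lem:sign} with $n=\infty$, Lemma \ref{lem:cross} applies to $u=v_k$ with $a=\bar a_k$ and $b=\bar b_{k+1}$. As before, Lemmas \ref{lem:sign} and \ref{lem:noholes} yield $\Gamma_k^+=[b_k,d)$, and likewise $\Gamma_k^-=(c,a_k]$.

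The set $\Gamma_k^-$ misses $\Gamma_k^+$ because $L_k+C_k>0$. It misses $\Gamma_{k+1}^+$ by Lemma \ref{lem:cross}, now applied with $a_k$ and $b_{k+1}$. This gives (\ref{eq:form}), and optimality follows from Proposition \ref{prop:verify}. The statements on $A_k$ and $B_k$ follow from $v_k\in\OO$ and Proposition \ref{A1}. Finally, $A_ky+B_k$ is a supporting line of $\T_kv_k$, so it majorizes $\T_kO_k^\infty$. Every nonnegative linear majorant of $\T_kO_k^\infty$ lies above $\T_kv_k$.
\end{proof}

For $m=1$, formula (\ref{eq:form}) is the representation in Egami (2007, Proposition 2.3). His slopes are $\beta_0=A_0$ and $\beta_1=-B_1$, and his hypothesis $l_c=l_d=0$ corresponds to $B_0=A_1=0$.

\subsection{A direct test for optimality}
When all thresholds are interior, value matching and smooth fit give $4m$ equations for $2m$ thresholds and $2m$ coefficients. We show that a solution of these equations needs to be checked only at the thresholds.

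\begin{proposition}\label{prop:test}
Assume {\rm(G), (R), (O)} and {\rm(S)}. Let $a_k,b_k\in\I$, $1\le k\le m$, be thresholds, and let $\phi_k=g_k+A_k\psi_k+B_k\varphi_k\in\HH_k$ with $B_0=A_m=0$. Define $u_k$ by (\ref{eq:form}), with $u$ in place of $v$. Then $u_k=v_k$ for all $k$ if and only if all $u_k$ are $C^1$ and
\begin{equation}\label{eq:test}
\UU_k[u_k](b_k)\ge0,\qquad\DD_k[u_{k-1}](a_k)\ge0,\qquad1\le k\le m .
\end{equation}
In that case the threshold strategy is optimal.
\end{proposition}
\begin{proof}
The definition is not circular, because $a_k<b_k$. Necessity follows from Lemmas \ref{lem:chain} and \ref{lem:sign}. For sufficiency we check the hypotheses of Proposition \ref{prop:verify}. Near $d$ each $u_k$ equals $g_m+B_m\varphi_m$ minus costs, and near $c$ it equals $g_0+A_0\psi_0$ minus costs. So $u_k\in\OO$.

\emph{Step 1: the differential inequalities.} We show by downward induction that $\N_ku_k\le0$ and $u_k\ge g_k$ on $(a_k,d)$, and that for $k\ge1$ there is $t_k$ with $a_k<t_k\le\min(b_k,b_{k+1})$ and
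\[
\UU_k[u_k]<0\ \text{ on }[a_k,t_k),\qquad\UU_k[u_k]\ge0\ \text{ on }[t_k,d).
\]
The first two inequalities are clear on $(a_k,b_{k+1})$. If $k<m$, the induction hypothesis gives $\N_ku_k=\N_{k+1}u_{k+1}-\UU_{k+1}[u_{k+1}]\le0$ on $(b_{k+1},d)$. There is no mass at $b_{k+1}$, since $u_k\in C^1$. Proposition \ref{A3} gives $u_k\ge g_k$ on $[b_{k+1},d)$.

For $k\ge1$, (O) now gives $\UU_k[u_k]\ge0$ on $[b_{k+1},d)$, while (\ref{eq:test}) and (\ref{eq:excl}) give $\UU_k[u_k](a_k)<0$. As in Lemma \ref{lem:cross}, (S) yields $t_k$, and $t_k\le b_k$ by (\ref{eq:test}). This completes the induction. Adding the mirror image, we have $\N_ku_k\le0$ and $u_k\ge g_k$ on $\I$, and $\DD_k[u_{k-1}]\ge0$ on $(c,a_k]$.

\emph{Step 2: the obstacles.} We show by downward induction that $P\triangleq u_k-L_k\le u_{k-1}$. The mirror image then gives $u_{k-1}-C_k\le u_k$. The inequality is strict on $(c,a_k]$ and is an equality on $[b_k,d)$. By Step 1, $\N_{k-1}P=\N_ku_k-\UU_k[u_k]$ is nonnegative on $(a_k,t_k)$ and nonpositive on $(t_k,d)$. Since $P$ is tangent to $\phi_{k-1}$ at $b_k$, concavity gives $P\le\phi_{k-1}$ on $[t_k,b_k]$. Hence $P\le u_{k-1}$ on $[r,d)$, where $r=\max(t_k,a_{k-1})$. If $r=t_k$ we are done, because $\T_{k-1}P-\T_{k-1}u_{k-1}$ is convex on $F_{k-1}([a_k,t_k])$ and nonpositive at its ends.

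Otherwise $r=a_{k-1}\in\I$. On $(c,r]$ put $\bar u_j=u_{k-1}+\sum_{l=k}^jL_l$ for $j\ge k-1$. The inequality $P(r)\le u_{k-1}(r)$ and the induction hypothesis give $\bar u_j(r)\ge u_j(r)\ge g_j(r)$. On $(c,r]$ we have $u_{k-1}=u_{k-2}-C_{k-1}$ and $\DD_{k-1}[u_{k-2}]\ge0$. So the mirror image of Lemma \ref{lem:barrier} shows that $\N_j\bar u_j\le0$ on $(c,r)$.

Suppose that $M\triangleq\max_{[a_k,r]}(u_k-\bar u_k)/\Lambda$ is positive. It is attained at some $x\in(a_k,r)$. Let $j\ge k$ be the first index with $x<b_{j+1}$. Then $x>a_j$, so $u_j=\phi_j$ near $x$. By the induction hypothesis $u_j-\bar u_j\le u_k-\bar u_k$, with equality at $x$. Thus $\phi_j-M\Lambda$ touches $\bar u_j$ at $x$. But $\N_j(\phi_j-M\Lambda)>0$ by (G), which contradicts Proposition \ref{A2}.
\end{proof}

\begin{remark}
The method is thus as follows.
\begin{enumerate}
\item Check (G), (R), (O) and (S) on the data.
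\item Solve the $4m$ equations of value matching and smooth fit.
\item Keep any solution with $A_k,B_k\ge0$, $a_k<\min(b_k,b_{k+1})$ and (\ref{eq:test}).
\end{enumerate}
Such a solution exists whenever the thresholds of Proposition \ref{prop:main} are interior, and every such solution gives the value functions.
\end{remark}

\section{Examples}\label{sec:examples}
We begin with a criterion for (S). Conditions of this unimodal type are familiar in singular control; see Alvarez (2001). Recall that $Q$ is \emph{quasi-concave} if $Q(y)\ge\min(Q(x),Q(z))$ whenever $x<y<z$. For fixed $k$ put
\[
\Delta\triangleq\frac{\mu_{k-1}}{s_{k-1}}-\frac{\mu_k}{s_k},\qquad e\triangleq\frac{\alpha}{s_{k-1}}-\frac{\alpha}{s_k}.
\]
Then $\UU_k[u]=\UU_k[0]-\Delta u'+eu$ and $\DD_k[u]=\DD_k[0]+\Delta u'-eu$. The three equations in the next statement are therefore solved by quadrature.

\begin{proposition}\label{prop:crit}
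Suppose that $\Delta$ has no zero. Suppose that $\chi,S^+,S^-\in C^2\cap\OO$ satisfy
\[
\Delta\chi'=e\chi,\qquad\UU_k[S^+]=0,\qquad\DD_k[S^-]=0,
\]
with $\chi>0$ and $\varrho\triangleq-\LL_k\chi/s_k=-\LL_{k-1}\chi/s_{k-1}>0$. If $(\sgn\Delta)\,\N_kS^+/\varrho$ and $(\sgn\Delta)\,\N_{k-1}S^-/\varrho$ are quasi-concave, then the requirements of {\rm(S)} on $\UU_k$ and $\DD_k$ hold.
\end{proposition}
\begin{proof}
We treat $\UU_k$; the case of $\DD_k$ is the mirror image. For $\phi\in\HH_k$ put $E=(\sgn\Delta)(\phi-S^+)/\chi$ and $Q=(\sgn\Delta)\,\N_kS^+/\varrho$. With $M=\chi^2\exp\int(\mu_k/s_k)$, a computation gives
\begin{equation}\label{eq:E}
\UU_k[\phi]=-|\Delta|\chi E',\qquad(ME')'=\frac{M\varrho}{\chi}(E-Q).
\end{equation}
Suppose that $x_1<\dots<x_4$ violate (S). Let $(p,q)$ be the component of $\{E'>0\}$ containing $x_3$. Then $x_2\le p$, $q\le x_4$ and $E'(p)=0$. The function $z=\chi\cdot(E-E(p))$ satisfies
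\[
z(p)=z'(p)=0,\qquad z>0\text{ on }(p,q),\qquad\LL_kz=s_k\varrho\,(E(p)-Q).
\]
So $\hat z=(z/\varphi_k)\circ F_k^{-1}$ is convex where $Q\le E(p)$ and concave where $Q\ge E(p)$.

Assume that $Q\le E(p)$ on $(p,q)$. Then $ME'$ increases there, so $q=d$. Hence $x_4=d$ and $A=0$, and $\hat z(y)=o(y)$ as $y\to\infty$. This is impossible for a convex function that vanishes at $F_k(p)$ and is positive afterwards. So $Q(\xi)>E(p)$ for some $\xi\in(p,q)$. Also $Q(\eta)<E(p)$ for some $\eta\in(p,\xi)$, since otherwise concavity would give $z\le0$ on $(p,\xi)$.

Quasi-concavity now forces $Q\le Q(\eta)<E(p)$ on $(c,p]$. Thus $\hat z$ is strictly convex on $(0,F_k(p)]$, and $z>0$ on $(c,p)$. So $E>Q$ on $(c,p)$, and (\ref{eq:E}) gives $E'<0$ there. Therefore $x_1=c$ and $B=0$, so that $\hat z(0+)=0$. A convex function vanishing at $0+$ and at $F_k(p)$ cannot be positive in between, a contradiction.
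\end{proof}

An important case is the \emph{control of a rate}. Let $\lambda_0<\dots<\lambda_m$ and
\begin{equation}\label{eq:rate}
\mu_k=\mu-\lambda_k\beta,\qquad\sigma_k=\sigma,\qquad f_k=f+\lambda_kh-K_k .
\end{equation}
Here $\mu,\sigma,f,\beta,h$ are functions of the state, $\beta$ and $h$ are $C^1$, and $\beta$ has no zero. The operating costs $K_k$ and the switching costs $L_k,C_k$ are constants. Define the \emph{marginal costs}
\[
\gamma_k^+\triangleq\frac{K_k-K_{k-1}+\alpha L_k}{\lambda_k-\lambda_{k-1}},\qquad
\gamma_k^-\triangleq\frac{K_k-K_{k-1}-\alpha C_k}{\lambda_k-\lambda_{k-1}} .
\]
With $s=\sigma^2/2$ we have
\begin{equation}\label{eq:gains}
s\,\UU_k[u]=(\lambda_k-\lambda_{k-1})(h-\beta u'-\gamma_k^+),\qquad
s\,\DD_k[u]=(\lambda_k-\lambda_{k-1})(\gamma_k^--h+\beta u').
\end{equation}
So (O) is equivalent to
\begin{equation}\label{eq:mono}
\gamma_1^+\le\dots\le\gamma_m^+\qquad\text{and}\qquad\gamma_1^-\le\dots\le\gamma_m^- .
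\end{equation}
This holds, for instance, if $K_k$ is a convex function of $\lambda_k$ and the switching costs are proportional to the change of rate.

\begin{coro}\label{cor:rate}
In the model (\ref{eq:rate}), assume {\rm(G)} and (\ref{eq:mono}). Let $S_\gamma$ be a primitive of $(h-\gamma)/\beta$, and put
\[
Q_\gamma\triangleq f+sS_\gamma''+\mu S_\gamma'-\alpha S_\gamma .
\]
Suppose that $S_\gamma\in\OO$ and that $(\sgn\beta)\,Q_\gamma$ is quasi-concave, for each of the $2m$ values $\gamma=\gamma_k^\pm$. Then Propositions \ref{prop:main} and \ref{prop:test} apply.
\end{coro}
\begin{proof}
Take $\chi=1$ and $S^\pm=S_{\gamma_k^\pm}$ in Proposition \ref{prop:crit}. Then $\sgn\Delta=\sgn\beta$ and $\varrho=\alpha/s$. The functions $\N_kS^+/\varrho$ and $\N_{k-1}S^-/\varrho$ differ from $Q_{\gamma_k^+}/\alpha$ and $Q_{\gamma_k^-}/\alpha$ by constants.
\end{proof}

\begin{example}[\textbf{Resource extraction at several rates}]\label{ex:mine}
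On $\I=(0,\infty)$ let
\[
dX_t=(\bar\mu-\lambda_{Z_t})X_t\,dt+\bar\sigma X_t\,dW_t,\qquad f_k(x)=\lambda_kx-K_k,
\]
with $\alpha>\bar\mu$ and $\lambda_0\ge0$. For $m=1$ and $\lambda_0=K_0=0$, this is the model of Brekke and {\O}ksendal (1994). Condition (G) holds with $\Lambda=x^{1+\eta}+x^{-\eta}$ for small $\eta>0$. Here $\beta(x)=h(x)=x$, $S_\gamma=x-\gamma\log x$, and
\[
Q_\gamma(x)=-(\alpha-\bar\mu)x+\alpha\gamma\log x+\text{const}.
\]
This is concave for $\gamma\ge0$ and decreasing for $\gamma<0$. So under (\ref{eq:mono}) a threshold strategy is optimal, for any number of rates. On its continuation interval,
\[
v_k(x)=\frac{\lambda_kx}{\alpha-\bar\mu+\lambda_k}-\frac{K_k}{\alpha}+A_kx^{\nu_k^+}+B_kx^{\nu_k^-},
\]
where $\nu_k^-<0<\nu_k^+$ solve $\frac12\bar\sigma^2\nu(\nu-1)+(\bar\mu-\lambda_k)\nu=\alpha$.

If also $\gamma_1^->0$, all thresholds are interior, so Proposition \ref{prop:test} determines the solution. Indeed, $v_k$ is nondecreasing, so Lemma \ref{lem:sign} gives $b_k\ge\gamma_k^+>0$. If $a_k=0$, then $B_k=0$, and $v_k\ge g_{k-1}-C_k$ fails near $0$. If $k$ is the first index with $b_k=\infty$, then $a_{k-1}<\infty$ and $A_{k-1}=0$, and $v_{k-1}\ge g_k-L_k$ fails near $\infty$.

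\emph{Without (\ref{eq:mono}) a continuation region can be disconnected.} Take
\[
\bar\mu=0,\quad\bar\sigma^2=\alpha=2,\quad(\lambda_0,\lambda_1,\lambda_2)=(0,\tfrac43,18),\quad K_k=0,\quad L_1=\tfrac1{10},\quad L_2=\tfrac13,\quad C_1=C_2=1 .
\]
Then (G), (R) and (S) hold and $\gamma_1^-<\gamma_2^-$, but $\gamma_1^+=\frac3{20}>\frac1{25}=\gamma_2^+$. We have $\psi_0=x^2$ and $\psi_1=x^3$. Put
\[
u_2=\tfrac9{10}x,\qquad u_1=\tfrac25x+\tfrac16x^3\ \text{ on }(0,1],\qquad u_1=u_2-\tfrac13\ \text{ on }[1,\infty).
\]
Let $\T_0u_0$ be the smallest nonnegative concave majorant of $\T_0(u_1-L_1)$. These functions are $C^1$, and $\LL_1u_1+f_1=\frac23-\frac53x<0$ on $(1,\infty)$. Also $0\le u_2-u_1\le\frac13$, and $u_0\le u_2$ because $\N_0u_2\le0$. Proposition \ref{prop:verify} gives $u_k=v_k$.

The ratio $(v_1-L_1)/\psi_0$ tends to $-\infty$ at $0$, equals $\frac{29}{60}$ at $\frac12$, and is at most $\frac{28}{60}$ on $[1,\infty)$. So it has a global maximizer in $(0,1)$. There a linear majorant through the origin meets the obstacle, so this point lies in $\Gamma_1^+$. Points near $0$ do not, since $v_1-L_1<0$ there. Points just below $1$ do not either, by Proposition \ref{A2} and (\ref{eq:gains}), since $x-xv_1'(x)\to\frac1{10}<\gamma_1^+$ as $x\uparrow1$. Hence the continuation region of regime $0$ is disconnected.
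\end{example}

\begin{example}[\textbf{Ornstein--Uhlenbeck processes and Brownian motion}]\label{ex:ou}
In (\ref{eq:rate}) let $\I=\R$ and $\mu(x)=\bar\mu-\delta x$ with $\delta\ge0$. Let $\sigma$ and $\beta$ be constant, let $h(x)=h_0+h_1x$ with $h_1\ge0$, and let $f$ have polynomial growth. Condition (G) holds with $\Lambda$ a large constant plus a high even power of $x$. We find
\[
Q_\gamma(x)=f(x)-\Big(\delta+\frac\alpha2\Big)\frac{h_1}{\beta}\,x^2+\text{an affine function}.
\]
So a threshold strategy is optimal whenever $(\sgn\beta)f$ is concave and (\ref{eq:mono}) holds. The case $\beta>0$, $f=0$ is the leasing model of Egami (2007), with any number of facilities and without absorption. The case $\beta<0$, $h=0$, $f(x)=rx^+$ with $r>0$ is the model of Xia and Yao (2026), with any number of modes.
\end{example}

\begin{example}[\textbf{Different volatilities}]
On $\I=(0,\infty)$ let $\mu_k(x)=\bar\mu_kx$, $s_k(x)=\bar s_kx^2$ and $f_k(x)=\pi_kx^p-K_k$, with $p>0$ and constant switching costs. Suppose that $\rho_k\triangleq\alpha-\bar\mu_kp-\bar s_kp(p-1)>0$ and $G_k\triangleq\pi_k/\rho_k-\pi_{k-1}/\rho_{k-1}>0$. Then (G) holds with $\Lambda=x^{p+\eta}+x^{-\eta}$, and $g_k=\pi_kx^p/\rho_k-K_k/\alpha$. Put
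\[
\delta_k=\frac{\bar\mu_{k-1}}{\bar s_{k-1}}-\frac{\bar\mu_k}{\bar s_k},\quad e_k=\frac\alpha{\bar s_{k-1}}-\frac\alpha{\bar s_k},\quad
N_k^+=K_k-K_{k-1}+\alpha L_k,\quad N_k^-=K_k-K_{k-1}-\alpha C_k .
\]
For $u=g_k+z$,
\begin{align*}
x^2\,\UU_k[u]&=-\delta_kxz'+e_kz+(\rho_{k-1}G_kx^p-N_k^+)/\bar s_{k-1},\\
x^2\,\UU_{k+1}[u+L_{k+1}]&=-\delta_{k+1}xz'+e_{k+1}z+(\rho_{k+1}G_{k+1}x^p-N_{k+1}^+)/\bar s_{k+1}.
\end{align*}
Replacing $N^+$ by $N^-$ gives $-x^2\DD_k[u+C_k]$ and $-x^2\DD_{k+1}[u]$, respectively.

Condition (S) always holds here. For $\phi\in\HH_k$, the derivative of $x^2\UU_k[\phi]$ or of $-x^2\DD_{k+1}[\phi]$ has the sign of
\[
y(x)=c_0+c_-x^{\nu^--p}+c_+x^{\nu^+-p},\qquad c_0>0,\quad\nu^-<0<p<\nu^+,
\]
with $c_-=0$ if $B=0$ and $c_+=0$ if $A=0$. A violation of (S) would make $y$ take the signs $+,-,+$ in this order. But $y$ is positive if $c_\pm\ge0$, concave in $\log x$ if $c_\pm\le0$, and monotone otherwise.

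Comparing the two displayed gains term by term, we see that (O) holds if the $\delta_k$ are nonzero and of one sign and, for $1\le k<m$,
\[
\frac{e_{k+1}}{|\delta_{k+1}|}\le\frac{e_k}{|\delta_k|},\qquad
\frac{\rho_{k+1}G_{k+1}}{\bar s_{k+1}|\delta_{k+1}|}\le\frac{\rho_{k-1}G_k}{\bar s_{k-1}|\delta_k|},\qquad
\frac{N_{k+1}^\pm}{\bar s_{k+1}|\delta_{k+1}|}\ge\frac{N_k^\pm}{\bar s_{k-1}|\delta_k|}.
\]
Under these inequalities Propositions \ref{prop:main} and \ref{prop:test} apply.
\end{example}

\section{Sharpness and conclusions}\label{sec:last}
\subsection{Necessity of the ordering condition}
Example \ref{ex:mine} shows that (O) cannot be dropped. For Brownian motion we now show that every violation of it, however small, destroys the threshold form for some concave reward.

\begin{proposition}\label{prop:iff}
Fix $\alpha>0$, rates $\lambda_0<\dots<\lambda_m$, constants $K_k$, and constants $L_k,C_k\ge0$ with $L_k+C_k>0$. On $\I=\R$ consider
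\[
dX_t=(\bar\mu-\lambda_{Z_t})\,dt+\sigma\,dW_t,\qquad f_k=f-K_k .
\]
There is an optimal threshold strategy for every $\bar\mu\in\R$, every $\sigma>0$ and every concave Lipschitz $f$ if and only if (\ref{eq:mono}) holds.
\end{proposition}
\begin{proof}
Sufficiency is contained in Example \ref{ex:ou}. For necessity we may assume, by symmetry, that $\gamma_k^+>\gamma_{k+1}^+$ for some $1\le k<m$. Subtracting a constant from all $K_j$, we may take $K_k=0$. Put
\[
\kappa=\min_j(L_j+C_j),\quad\ell=\min_j(\lambda_j-\lambda_{j-1}),\quad N=\max_j|K_j|+\alpha\kappa+\alpha\sum_j(L_j+C_j).
\]
Fix $M$ so large that $M\ell>\alpha N$ and $\varepsilon\triangleq2N^2/(M\ell)\le\kappa/8$, and let $\delta=\alpha\kappa/(2M)$. Choose $f(x)=-M|x|$ and $\bar\mu=\lambda_k$, so that regime $k$ has no drift.

Suppose that for every $\sigma>0$ some threshold strategy $(a_j,b_j)$ is optimal. Then $(c,a_j]\subseteq\Gamma_j^-$ and $[b_j,d)\subseteq\Gamma_j^+$. By the strong Markov property, $\N_jv_j=0$ on $(a_j,b_{j+1})$. We derive a contradiction for small $\sigma$. Below, $o(1)$ refers to $\sigma\to0$ and is uniform in $x$. Note that $g_k=f/\alpha+o(1)$.

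\emph{Step 1: $a_k<-\delta$ and $b_{k+1}>\delta$.} Let $\vartheta(x)=-\min(M|x|/\alpha,\kappa/2)$. Let $\omega$ vanish to the left of $-N/M$, have slope $N/\ell$ on $[-N/M,N/M]$, and equal $\varepsilon$ to the right of $N/M$. Define $\bar v_k=\vartheta$ and
\begin{align*}
\bar v_j(x)&=\vartheta(x\wedge0)+\omega(x)-(C_{k+1}+\dots+C_j),&&j>k,\\
\bar v_j(x)&=\vartheta(x\vee0)+\omega(-x)-(L_{j+1}+\dots+L_k),&&j<k.
\end{align*}
These functions are bounded. Since $\kappa/2+\varepsilon\le\kappa$, they satisfy $-C_j\le\bar v_j-\bar v_{j-1}\le L_j$. We have $-\alpha\bar v_k+f_k\le0$. For $j\ne k$, off finitely many points,
\[
(\lambda_k-\lambda_j)\bar v_j'-\alpha\bar v_j+f_j\le-N1_{\{|x|<N/M\}}+N-M|x|\le0 .
\]
Integrating along the path, we see that $\bar v_j$ bounds every payoff of the system without noise. The noise shifts the path by $\sigma W_t$ and $f$ is Lipschitz, so $v_j\le\bar v_j+o(1)$. It follows that $O_k^\infty\le\varepsilon-\kappa+o(1)$. On $[-\delta,\delta]$, however, $v_k\ge g_k\ge-\kappa/2-o(1)$. So this interval misses $\Gamma_k^-\cup\Gamma_{k+1}^+$.

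\emph{Step 2: $b_k\le\delta$.} Suppose that $b_k>\delta$. Start at $0$ in regime $k-1$ and let $\tau$ be the hitting time of $\delta$. Up to $\tau$ the regime is at most $k-1$, so the drift is at least $\ell$ and $\E\tau\le\delta/\ell$. The discounted costs paid by then are at least $e^{-\alpha\tau}\sum_{j=Z_\tau+1}^{k-1}C_j$, and $v_{Z_\tau}-\sum_{j=Z_\tau+1}^{k-1}C_j\le v_{k-1}$. By optimality and the strong Markov property,
\begin{align*}
v_{k-1}(0)&\le\E\big[\tau\max_j|K_j|+e^{-\alpha\tau}v_{k-1}(\delta)\big]\\
&\le\bar v_{k-1}(\delta)+N\delta/\ell+o(1)\le-L_k-\kappa/2+2\varepsilon+o(1).
\end{align*}
This contradicts $v_{k-1}(0)\ge g_k(0)-L_k=-L_k+o(1)$.

\emph{Step 3: the slope at $b\triangleq b_{k+1}$.} First, $b<\infty$. Otherwise $v_k-g_k$ would be a multiple of $\varphi_k$ near $+\infty$ and would tend to $0$. But $v_k\ge g_{k+1}-L_{k+1}$, and
\[
\lim_{x\to\infty}(g_{k+1}-g_k)(x)=M(\lambda_{k+1}-\lambda_k)/\alpha^2-K_{k+1}/\alpha>L_{k+1}.
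\]
On $(\delta,b)$ we have $v_{k-1}=v_k-L_k$ and $\N_kv_k=0$, so $\UU_k[v_k]=-\N_{k-1}v_{k-1}\ge0$. By (\ref{eq:gains}) and continuity,
\begin{equation}\label{eq:slope}
-v_k'(b)\ge\gamma_k^+ .
\end{equation}

Using the same strategy from two starting points shows that $v_k$ and $g_k$ are Lipschitz with constant $M/\alpha$. The function $z=v_k-g_k\ge0$ solves $sz''=\alpha z$ on $(b-\delta,b)$, where $s=\sigma^2/2$. Hence $\int_{b-\delta}^bz\le4Ms/\alpha^2$. With the Lipschitz bound this gives $z(b)=o(1)$, and so $f(b)-\alpha v_k(b)=o(1)$.

Apply Lemma \ref{lem:chain} at $b\in\Gamma_{k+1}^+$, obtaining $j\ge k+1$, $\phi\in\HH_j$ and $P_k,\dots,P_j$. The functions $\psi_j,\varphi_j$ are exponentials, so $\phi''\ge g_j''$. Moreover $g_j''(x)$ is $-2M$ times the resolvent density from $x$ to $0$, and this density is at most $\int_0^\infty e^{-\alpha t}(2\pi\sigma^2t)^{-1/2}dt=1/(\sigma\sqrt{2\alpha})$. Therefore
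\[
s\,\N_kP_k(b)=s\phi''(b)-\alpha v_k(b)+f(b)\ge-o(1).
\]
Since $\N_{k+1}P_{k+1}(b)\le0$, we obtain
\[
(\lambda_{k+1}-\lambda_k)\big(-v_k'(b)-\gamma_{k+1}^+\big)=s\,\UU_{k+1}[P_{k+1}](b)\le-s\,\N_kP_k(b)\le o(1).
\]
Together with (\ref{eq:slope}) this gives $\gamma_k^+\le\gamma_{k+1}^++o(1)$, a contradiction.
\end{proof}

\subsection{Conclusions}
Under (G), (R), (O) and (S), a switching problem with any number of ordered regimes is solved by one line per regime, and interior thresholds can be certified by finitely many checks. Passing from two regimes to more adds the single condition (O). In the control of a rate it is the monotonicity of the marginal costs, and Proposition \ref{prop:iff} shows that this cannot be weakened.

We have not treated absorbing boundaries, or costs that do not add up along the ladder. In the latter case a regime may have two destinations on the same side. A concave majorant cannot meet the obstacle where their payoffs cross transversally, so one should expect holes in the switching set, as in D\'ecamps, Mariotti and Villeneuve (2006).

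\appendix
\section{Facts on the Transformed Spaces}
The transformation is that of Dayanik and Karatzas (2003). We prove the forms needed under (G).

\begin{proposition}\label{A1}
$F_k$ is an increasing bijection from $\I$ onto $(0,\infty)$. For $u\in C^1$ and an open interval $J\subseteq\I$, the function $\T_ku$ is concave (convex) on $F_k(J)$ if and only if $\N_ku\le0$ ($\ge0$) on $J$. If $u=o(\Lambda)$ at $c$, then $\T_ku(0+)=0$. If $u=o(\Lambda)$ at $d$, then $\T_ku(y)=o(y)$ as $y\to\infty$.
\end{proposition}
\begin{proof}
Let $z=u-g_k$ and $w_k=\psi_k'\varphi_k-\psi_k\varphi_k'>0$. Then $(\T_ku)'\circ F_k=(z'\varphi_k-z\varphi_k')/w_k$. Since $w_k'=-\mu_kw_k/s_k$, the distributional derivative of this function is $(\varphi_k/w_k)\,\N_ku$. This proves the second claim.

In particular $(\Lambda/\varphi_k)\circ F_k^{-1}$ is concave, and a tangent line gives $\Lambda\le A\psi_k+B\varphi_k$ for some constants $A,B$. Now $\psi_k$ is bounded near $c$ and $\varphi_k$ is bounded near $d$. Hence $\varphi_k(c+)=\psi_k(d-)=\infty$, with $\Lambda=O(\varphi_k)$ at $c$ and $\Lambda=O(\psi_k)$ at $d$. The other claims follow.
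\end{proof}

\begin{proposition}\label{A2}
Let $\T_ku$ be concave near $F_k(x)$, and let a $C^1$ function $P$ touch $u$ at $x$. Then $u'(x)$ exists and equals $P'(x)$. If $P$ is $C^2$ near $x$, then $\N_kP(x)\le0$.
\end{proposition}
\begin{proof}
Near $F_k(x)$, the function $\T_ku$ lies between $\T_kP$ and a supporting line, and all three agree at $F_k(x)$. So all three have the same derivative there. In the $C^2$ case, $(\T_kP)''\le0$ at that point.
\end{proof}

\begin{proposition}\label{A3}
Let $p\in\I$ and let $J$ be $[p,d)$ or $(c,p]$. Let $u,\bar u\in\OO$ with $u(p)\le\bar u(p)$. Suppose that $\T_k\bar u$ is concave on $F_k(J)$, and that $\T_ku$ is linear near $F_k(x)$ for every $x\in J$ with $u(x)>\bar u(x)$. Then $u\le\bar u$ on $J$.
\end{proposition}
\begin{proof}
Consider a component of the subset of $F_k(J)$ where $\T_ku-\T_k\bar u>0$. The difference is convex there. By continuity and Proposition \ref{A1}, it tends to $0$ at each finite end of the component, and it is $o(y)$ if the component is unbounded. Such a function cannot be positive.
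\end{proof}

\begin{thebibliography}{99}
\bibitem{Al} L. H. R. Alvarez (2001). Singular stochastic control, linear diffusions, and optimal stopping: a class of solvable problems. \emph{SIAM J. Control Optim.} 39, 1697--1710.
\bibitem{BE} E. Bayraktar and M. Egami (2010). On the one-dimensional optimal switching problem. \emph{Math. Oper. Res.} 35, 140--159.
\bibitem{BO} K. A. Brekke and B. {\O}ksendal (1994). Optimal switching in an economic activity under uncertainty. \emph{SIAM J. Control Optim.} 32, 1021--1036.
\bibitem{DK} S. Dayanik and I. Karatzas (2003). On the optimal stopping problem for one-dimensional diffusions. \emph{Stochastic Process. Appl.} 107, 173--212.
\bibitem{DMV} J.-P. D\'ecamps, T. Mariotti and S. Villeneuve (2006). Irreversible investment in alternative projects. \emph{Econom. Theory} 28, 425--448.
\bibitem{Di} A. Dixit (1989). Entry and exit decisions under uncertainty. \emph{J. Political Economy} 97, 620--638.
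\bibitem{Eg} M. Egami (2007). A direct method for solving optimal switching problems of one-dimensional diffusions. arXiv:0704.0991.
\bibitem{GT} X. Guo and P. Tomecek (2008). Connections between singular control and optimal switching. \emph{SIAM J. Control Optim.} 47, 421--443.
\bibitem{JZ} T. C. Johnson and M. Zervos (2010). The explicit solution to a sequential switching problem with non-smooth data. \emph{Stochastics} 82, 69--109.
\bibitem{KS} M. Yu. Kitaev and R. F. Serfozo (1999). M/M/1 queues with switching costs and hysteretic optimal control. \emph{Oper. Res.} 47, 310--312.
\bibitem{LS} F. V. Lu and R. F. Serfozo (1984). M/M/1 queueing decision processes with monotone hysteretic optimal policies. \emph{Oper. Res.} 32, 1116--1132.
\bibitem{LP} V. Ly Vath and H. Pham (2007). Explicit solution to an optimal switching problem in the two-regime case. \emph{SIAM J. Control Optim.} 46, 395--426.
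\bibitem{Mi} L. Miao (2026). Optimal control of scalar diffusions with finite action sets. arXiv:2610.37344.
\bibitem{Ph} H. Pham (2007). On the smooth-fit property for one-dimensional optimal switching problem. \emph{S\'eminaire de Probabilit\'es XL}, 187--199.
\bibitem{PLZ} H. Pham, V. Ly Vath and X. Y. Zhou (2009). Optimal switching over multiple regimes. \emph{SIAM J. Control Optim.} 48, 2217--2253.
\bibitem{VV} J. H. Vande Vate (2021). Average cost Brownian drift control with proportional changeover costs. \emph{Stochastic Systems} 11, 218--263.
\bibitem{XY} H. Xia and D. Yao (2026). Optimal two-mode switching with setup costs for a controlled Ornstein--Uhlenbeck process. arXiv:2610.27552.
\end{thebibliography}

\end{document}
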